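# The transition boundary of label propagation in networks that are both unbalanced and heterogeneous

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted inverse Laplacian (WIL) of Li, Ying, Yu and Jing predicts labels by averaging a row-normalized and a column-normalized random walk. They determine how much imbalance each normalization tolerates when all nodes are equally popular. We ask how much any such method can tolerate when popularity is arbitrary. In the partially labeled degree-corrected block model with $K$ classes and out-in ratio $\beta$, all class-size vectors with smallest-to-largest ratio $s$ can be handled if and only if
$$s>\frac{K\beta^2}{1+(K-2)\beta+\beta^2}.$$
Above this boundary, alternating the two normalizations a bounded number of times gives exponentially small error, even in sparse networks with unbounded degree ratios. On or below it, there is a model in which no local, monotone rule that treats class names symmetrically finds the smallest class more often than a random guess. WIL has no such guarantee for any $s<1$, and it can mislabel every unlabeled node.

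*Keywords:* semi-supervised learning, unbalanced networks, heterogeneous networks, matrix scaling, local algorithms.

## 1. Introduction

Label propagation classifies a node by a weighted vote of the labeled nodes around it. Let $A$ be the adjacency matrix and $\hat D$ the degree matrix. Let $Y_{ik}=1$ if node $i$ is labeled with class $k$, and $Y_{ik}=0$ otherwise. The WIL scores of Li, Ying, Yu and Jing [1] are
$$F=(\rho W+(1-\rho)W^T)Y,\qquad W=(I-\alpha\hat D^{-1}A)^{-1},$$
with $\alpha\in(0,1)$ and $\rho\in[0,1]$. The matrix $W$ normalizes a message at its target, and $W^T$ normalizes it at its source. The combination is meant to overcome two difficulties.

### Unbalanced networks

A large class can outvote a small one at the small class's own nodes. Let $s$ be the ratio of the smallest class size to the largest, and $\beta$ the ratio of between-class to within-class connection probability. For two classes, equally popular nodes and small $\alpha$, it is shown in [1] that target normalization needs $s>\beta$. Source normalization needs only $s>g(\beta)$, where $g(\beta)$ is the positive root of $s+\beta s^2-\beta s-\beta^2$.

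### Heterogeneous networks

This gain arises because the smaller class has lower degrees, so dividing by the degree favors it. If popularity differs between classes, the correction can vanish or point the wrong way. The consistency theorem of [1] does not reach this case. It assumes that the largest popularity is $1$ and that each class average tends to $1$, so almost all nodes are almost equally popular.

We therefore ask: *what is the transition boundary when popularity is arbitrary, and which normalization attains it?*

### 1.1 Our contributions

**Failure of averaging.** For every $s<1$ and every $\beta$, there is a popularity profile on which WIL fails for all $\alpha$ and $\rho$ at once. For a whole interval of $\rho$ it mislabels every unlabeled node (Theorem 1).

**Statistical guarantee for alternation.** Applying the two normalizations in turn removes the effect of popularity. A bounded number of rounds suffices, with no bound on the degree ratio and no logarithmic lower bound on the degrees (Theorem 2).

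**Transition boundary.** Outside the range covered by Theorem 2, every local, monotone and neutral rule, linear or not, fails for some popularity profile (Theorem 3). This gives the exact boundary for every $K$ and every vector of class sizes, including the critical case (Corollary 4).

### 1.2 Organization of the paper

Section 2 describes the algorithm and the rules it competes with. Section 3 gives the model and the results. Section 4 discusses earlier work, and Section 5 concludes. Proofs are in the appendices.

## 2. Methodology

### 2.1 Alternated propagation

**Algorithm 1 (alternated propagation, AP).** *Input:* $A$, $Y$ and a number of rounds $T$.

1. Set $z_i^{(0)}=1$ for all $i$.
2. For $t=0,\dots,T-1$, set $z_i^{(t+1)}=1/\sum_jA_{ij}z_j^{(t)}$. At isolated nodes, set $z_i^{(t+1)}=0$.
3. Compute $F=A\,\mathrm{diag}(z^{(T)})\,Y$.
4. Let $\hat c(i)$ maximize $F_{ik}$ over $k$, breaking ties uniformly at random.

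### 2.2 Derivation of AP from information propagation

For $T=0$ and $T=1$, AP makes the same decisions as the first-order terms $\hat D^{-1}AY$ and $A\hat D^{-1}Y$ of the two halves of WIL. In general, normalize the rows and columns of $A$ alternately, $T$ times in all, ending with the columns. The result is
$$\mathrm{diag}(z^{(T-1)})\,A\,\mathrm{diag}(z^{(T)}),$$
and the left factor does not affect decisions. Thus AP is a neighbor vote after $T$ steps of the Sinkhorn–Knopp iteration [2].

### 2.3 Voting rules

A rule of *radius* $r$ sees the subgraph induced by the nodes within distance $r$ of $i$, up to rooted isomorphism, and the revealed labels of those nodes other than $i$. It returns a probability distribution for $\hat c(i)$. We call it a *voting rule* if it has two further properties.

- **Monotonicity.** Changing a revealed label to $k$ does not decrease the probability of predicting $k$.
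- **Neutrality.** Permuting the class names in the input permutes them in the output.

Subject to these conditions, the rule may depend on $n$ and on the model parameters. Every score $F=MY$ with nonnegative, locally computed weights of bounded range gives a voting rule, if ties are broken uniformly. Examples are truncated WIL, truncated label spreading [3], and AP, which has radius $T+1$.

## 3. Main Results

### 3.1 Generative model

We use the partially labeled degree-corrected block model (pDCBM) of [1], with correct labels. Fix $K\ge2$, $\beta\in(0,1)$ and class probabilities $0<\pi_1\le\dots\le\pi_K$. Put $s=\pi_1/\pi_K$. Let $B$ be the $K\times K$ matrix with diagonal entries $1$ and off-diagonal entries $\beta$. Let $1\le d\le n$ and $0<\delta<1$; both may depend on $n$.

- The classes $c(1),\dots,c(n)$ are independent with law $\pi$.
- The popularities $\theta_i\in[1,\sqrt{n/d}]$ are chosen arbitrarily, possibly depending on the classes.
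- Edges are independent, with probabilities $p_{ij}=\theta_i\theta_jB_{c(i)c(j)}\,d/n$.
- Each node belongs to the labeled set $L$ independently with probability $\delta$.

The lower limit on $\theta_i$ fixes the scale, so that $d/n$ is a lower bound on the within-class edge probabilities. The upper limit ensures $p_{ij}\le1$. The error is
$$err=\frac1{(1-\delta)n}\sum_{i\notin L}1\{\hat c(i)\ne c(i)\}.$$
For a rule that ignores a node's own label, $\mathbb E\,err=n^{-1}\sum_i\mathbb P(\hat c(i)\ne c(i))$.

### 3.2 Main results

For $\sigma\in[0,1]$ and $\ell\ge1$, put $F^{\sigma,\ell}=(\hat D^{\sigma-1}A\hat D^{-\sigma})^\ell Y$. At unlabeled nodes, the WIL scores equal $\sum_{\ell\ge1}\alpha^\ell(\rho F^{0,\ell}+(1-\rho)F^{1,\ell})$. The normalized Laplacian corresponds to $\sigma=1/2$.

**Theorem 1 (averaging).** *Let $d=o(n)$ and $\delta d/\log n\to\infty$. In each part there is a fixed popularity profile, constant on classes, for which the conclusion holds with probability tending to one.*

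*(i) Let $s<1$ and $0<\epsilon<(1-s)/2$. Simultaneously for all $\alpha$ and $\rho$, WIL mislabels every unlabeled node of class $1$ if $\rho\le1-s-\epsilon$, and every unlabeled node of the other classes if $\rho\ge\epsilon$.*

*(ii) Let $K\ge3$ and $s<\beta$. Then $F^{\sigma,\ell}_{i1}<F^{\sigma,\ell}_{iK}$ for all $i$, $\sigma$ and $\ell$.*

**Remark.** Regarding Theorem 1:

- In (i), no tuning makes WIL consistent, and every prediction is wrong when $\epsilon\le\rho\le1-s-\epsilon$. The profile makes the smallest class a class of hubs.
- In (ii), no mixture of exponents and walk lengths ever predicts class $1$.

To state the boundary, let $x$ be the positive solution of
$$x_k(Bx)_k=\pi_k,\qquad k=1,\dots,K. \tag{3.1}$$
It exists and is unique. Indeed, with $X=\sum_kx_k$, the equation reads $x_k(\beta X+(1-\beta)x_k)=\pi_k$. Its positive root $x_k(X)$ is continuous and decreasing in $X$, so $\sum_kx_k(X)=X$ has exactly one solution. The same equation shows that $x_k$ increases strictly with $\pi_k$ across classes. Define the *margin*
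$$\gamma=\log\frac{x_1}{\beta x_K}.$$

**Theorem 2 (alternation).** *Suppose $\gamma>0$, and fix an integer*
$$T\ge1+\frac1{2\beta}\log\frac{8\log(1/\beta)}{\gamma}.$$
*There are $C,c_0>0$, depending only on $\pi$, $\beta$ and $T$, such that AP satisfies*
$$\mathbb E\,err\le Ce^{-c_0\delta d}$$
*for all $n$, $d$, $\delta$ and all popularity profiles.*

**Remark.** Regarding Theorem 2:

- AP is consistent whenever $\delta d\to\infty$, however slowly. If $\delta d\ge(2/c_0)\log n$, it labels every node correctly with probability tending to one.
- The theorem does not require a doubly stochastic scaling of $A$ to exist. None exists if two leaves share a neighbor, as is typical when $d$ is bounded.

**Theorem 3 (converse).** *Suppose $\gamma\le0$, and let $J$ be the number of classes $k$ with $\pi_k=\pi_K$. There is a popularity profile, constant on classes and with values in $[1,1/\beta]$, with the following property. If $(2d/\beta^2)^{r+1}=o(\sqrt n)$, then uniformly over $\delta$ and over all voting rules of radius $r$,*
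$$\mathbb P\big(\hat c(i)=1\mid c(i)=1\big)\le\frac1{J+1}+o(1).$$

Call $\pi$ *solvable* if some sequence of voting rules of bounded radius has $\mathbb E\,err\to0$ uniformly over popularity profiles.

**Corollary 4 (transition boundary).** *Let $d=n^{o(1)}$ and $\delta d\to\infty$. Then $\pi$ is solvable if and only if $x_1>\beta x_K$, and in that case AP solves it. Every $\pi$ with $\pi_1/\pi_K=s$ is solvable if and only if*
$$s>s_K(\beta):=\frac{K\beta^2}{1+(K-2)\beta+\beta^2}.$$
*If $s\le s_K(\beta)$, Theorem 3 applies to $\pi\propto(s,1,\dots,1)$, with bound $1/K+o(1)$.*

Some values of these boundaries follow.

| $\beta$ | $g(\beta)$, equal popularity | $s_2(\beta)$ | $s_4(\beta)$ | $s_8(\beta)$ |
|---|---|---|---|---|
| 0.1 | 0.011 | 0.020 | 0.033 | 0.050 |
| 0.2 | 0.049 | 0.077 | 0.111 | 0.143 |
| 0.4 | 0.231 | 0.276 | 0.327 | 0.360 |

**Remark.** Regarding Corollary 4:

- As $\beta\to0$, $g(\beta)\sim\beta^2$ and $s_2(\beta)\sim2\beta^2$. The quadratic boundary of [1] therefore survives arbitrary heterogeneity at the cost of a factor of two, provided the normalizations are alternated.
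- We always have $s_K(\beta)<\beta$, and $s_K(\beta)\to\beta$ as $K\to\infty$. For $K\ge3$ and $s_K(\beta)<s<\beta$, AP succeeds while every method in Theorem 1(ii) can fail.
- The boundary is a limit of voting rules, and it is not information-theoretic. Appendix B removes it by giving up neutrality.

## 4. Related Works

The family $\hat D^{\sigma-1}A\hat D^{-\sigma}$ was studied by Avrachenkov, Gonçalves, Mishenin and Sokol [4]. Park and Hao [5] compare degree exponents in spectral clustering and find that imbalance favors stronger normalization. Mean-field approximations of PageRank and landing probabilities in block models are proved in [6, 7, 8], for degrees at least of order $\log n$. These works and [1] analyze specified normalizations. We know of no earlier boundary that is worst-case over popularity and has a converse for a whole class of rules.

The iteration in Algorithm 1 is classical [2]. Its analysis through Birkhoff's contraction theorem [9] is due to Franklin and Lorenz [10]. Doubly stochastic normalization was used for clustering by Zass and Shashua [11], and its ability to cancel node-wise multiplicative distortions was exploited by Landa, Coifman and Kluger [12]. Landa [13] proves concentration of the scaling factors for positive random matrices. Theorem 2 instead controls finitely many iterates on a sparse matrix that may have no scaling.

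Local algorithms with revealed labels are studied in [14, 15]. Caltagirone, Lelarge and Miolane [16] treat two unequal communities with equal degrees, which is the type of model behind Theorem 3. The impossibility results in those papers concern weak signal, whereas Theorem 3 holds with diverging degrees and almost all labels revealed. The tree approximation that we use is standard; see [17]. Monotonicity and neutrality are borrowed from May's axioms for majority voting [18].

Some methods lie outside our class. Class mass normalization [19] uses class proportions, and the method of Jiang and Ke [20] uses a global clustering.

## 5. Conclusion and discussion

Under arbitrary popularity, the tolerance of voting rules to imbalance is decided by equation (3.1). Alternating the two normalizations of WIL reduces every popularity profile to the one that equalizes expected degrees. In that profile the shape of a neighborhood says nothing about the classes, so no voting rule can do better.

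We have not optimized the exponent $c_0$. The corresponding criterion for a general block matrix with $K\ge3$ also remains open.

## Appendix A. Technical Proof

### A.1 Proof of Theorem 1

Let $\theta_i=\vartheta_{c(i)}$ for a fixed vector $\vartheta$, and define
$$w_k=\pi_k\vartheta_k,\qquad d_a=d\,\vartheta_a(Bw)_a,\qquad Q_{ak}=\frac{B_{ak}w_k}{(Bw)_a}.$$
Then $Q$ is stochastic and $\pi_ad_aQ_{ak}=\pi_kd_kQ_{ka}$.

By Chernoff's inequality and a union bound, with probability tending to one, every node of class $a$ has degree $(1+o(1))d_a$ and has $(1+o(1))\delta d_aQ_{ak}$ labeled neighbors in class $k$. Write $P=\hat D^{-1}A$. On this event, uniformly in $j$, $k$ and $\sigma$,
$$(P\hat D^{-\sigma}Y)_{jk}=(1+o(1))\,\delta\,Q_{c(j)k}\,d_k^{-\sigma}. \tag{A.1}$$
Now $F^{\sigma,\ell}=\hat D^\sigma P^{\ell-1}(P\hat D^{-\sigma}Y)$, and $P^{\ell-1}$ is stochastic. For $c(i)=a$, uniformly in $\ell$ as well, we obtain
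$$(1-o(1))\min_bQ_{bk}\le\delta^{-1}(d_k/d_a)^\sigma F^{\sigma,\ell}_{ik}\le(1+o(1))\max_bQ_{bk}. \tag{A.2}$$

*Part (i).* Take $\vartheta_1=2/(\epsilon\beta\pi_1)$ and $\vartheta_k=1$ for $k\ne1$. For every $b$,
$$1-Q_{b1}\le\frac1{\beta w_1}=\frac\epsilon2.$$
Since $w_1$ is the largest entry of $w$, the largest entry of $Bw$ is $(Bw)_1$. Hence $\min_bQ_{bK}=Q_{1K}$.

Put $H=\delta^{-1}(\rho F^{0,\ell}+(1-\rho)F^{1,\ell})$. If $c(i)=a\ne1$ and $\rho\ge\epsilon$, then (A.2) gives
$$H_{ia}\le\epsilon/2+o(1),\qquad H_{i1}\ge\epsilon(1-\epsilon/2)-o(1).$$
If $c(i)=1$ and $\rho\le1-s-\epsilon$, it gives $H_{i1}\le1+o(1)$ and
$$H_{iK}+o(1)\ge(1-\rho)\frac{d_1}{d_K}Q_{1K}=(1-\rho)\frac{Q_{K1}}s\ge\frac{(s+\epsilon)(1-\epsilon/2)}s>1.$$
In each case the same wrong class beats the true class for every $\ell$. Summing with weights $\alpha^\ell$ proves (i).

*Part (ii).* Set $w_k=1$ for $k\ge3$, and consider the continuous function $w_1\mapsto w_1(Bw)_1/(Bw)_K$. It vanishes at $0$. Its value at $\beta$ tends to $\beta>s$ as $w_2\to\infty$. So for large $w_2$ it equals $s$ at some $w_1\in(0,\beta)$.

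Rescale $w$ so that $\vartheta_k=w_k/\pi_k\ge1$ for all $k$. Then $d_1=d_K$, and $Q_{b1}/Q_{bK}\le w_1/(\beta w_K)<1$ for every $b$. By (A.1), column $1$ of $P\hat D^{-\sigma}Y$ is entrywise strictly smaller than column $K$. Multiplication by $\hat D^\sigma P^{\ell-1}$ preserves this. ∎

### A.2 Proof of Theorem 2

For positive vectors, the Hilbert projective distance is
$$\operatorname{dist}(y,y')=\log\max_{a,b}\frac{y_ay'_b}{y_by'_a}.$$
Birkhoff's theorem [9] states that a positive matrix $B$ contracts this distance by the factor $\tanh(\Delta_B/4)$. Here $\Delta_B=\log\max B_{ak}B_{bl}/(B_{al}B_{bk})$ is the diameter of its image. For our matrix, $\Delta_B=2\log(1/\beta)$, and the factor is $\lambda=(1-\beta)/(1+\beta)\le e^{-2\beta}$.

Let $\hat\pi$ be the vector of class frequencies. By Hoeffding's inequality,
$$\operatorname{dist}(\hat\pi,\pi)\le(1-\lambda)\gamma/4 \tag{A.3}$$
fails with probability exponentially small in $n$. Since $n\ge\delta d$, we may condition on classes satisfying (A.3), and on the popularities.

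Define $p_{ii}$ by the same formula as $p_{ij}$, so that $p_{ii}\le1$. Introduce the deterministic weights
$$\bar z_i^{(0)}=1,\qquad \bar z_i^{(t+1)}=1\Big/\sum_{j=1}^np_{ij}\bar z_j^{(t)},$$
and put $y_k^{(t)}=n^{-1}\sum_{c(j)=k}\theta_j\bar z_j^{(t)}$. Let $\kappa_0=n^{-1}\sum_j\theta_j\ge1$, and let $\kappa_t=1$ for $t\ge1$.

**Lemma 5.** *We have $\operatorname{dist}(y^{(T)},x)\le\gamma/2$. Moreover, for all $i,j$ and $t\ge0$,*
$$\bar z_i^{(t+1)}\bar z_j^{(t)}\le\frac1{\beta^2d\kappa_t},\qquad \bar z_i^{(t+2)}\le\frac{\kappa_t}{\beta^2}\,\bar z_i^{(t)}. \tag{A.4}$$

*Proof.* Put $u_i^{(t)}=\theta_i\bar z_i^{(t)}$, and let $m_t$ be its average over $i$. Then
$$u_i^{(t+1)}=\frac1{d\,(By^{(t)})_{c(i)}}\in\Big[\frac1{dm_t},\frac1{\beta dm_t}\Big]. \tag{A.5}$$
Thus $y_k^{(t+1)}$ is proportional to $\hat\pi_k/(By^{(t)})_k$, while $x_k=\pi_k/(Bx)_k$. Therefore
$$\operatorname{dist}(y^{(t+1)},x)\le\operatorname{dist}(\hat\pi,\pi)+\min\{\Delta_B,\lambda\operatorname{dist}(y^{(t)},x)\}.$$
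Iterating and using (A.3) gives $\operatorname{dist}(y^{(T)},x)\le\gamma/4+\lambda^{T-1}\Delta_B\le\gamma/2$.

For $t\ge1$, (A.5) implies $\beta m_t\le u_j^{(t)}\le m_t/\beta$. Since $\theta_i\ge1$, this and (A.5) give the first bound in (A.4). For $t=0$, that bound follows from $\bar z_i^{(1)}\le1/(\beta d\kappa_0)$.

Finally, (A.5) gives $m_{t+1}\ge1/(dm_t)$, hence $u_i^{(t+2)}\le m_t/\beta$. The second bound follows because $m_t\le u_i^{(t)}/\beta$ for $t\ge1$, and $m_0\le\kappa_0u_i^{(0)}$. ∎

We use the following form of Bernstein's inequality. Let $Z$ be a sum of independent variables in $[0,h]$, with $\mu-h\le\mathbb EZ\le\mu\le1$. For $0<\epsilon\le1$,
$$\mathbb P(|Z-\mu|>\epsilon)\le2e^{-\epsilon^2/(10h)}. \tag{A.6}$$
If $h\le\epsilon/2$, this is Bernstein's bound with variance at most $h$ and deviation $\epsilon/2$. Otherwise the right side exceeds $1$.

Fix $0<\epsilon\le1/(4T)$ so small that
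$$e^{-4T\epsilon}(\mu-2\epsilon)>e^{4T\epsilon}(e^{-\gamma/2}\mu+2\epsilon)\quad\text{for all }\mu\in[1/K,1]. \tag{A.7}$$
Put $q=\exp(-\epsilon^2\beta^2\delta d/20)$. We will prove $\mathbb E\,err\le Cq$, so we may assume $q\le1/e$. Define
$$S_{ij}^{(t)}=\bar z_i^{(t+1)}A_{ij}\bar z_j^{(t)},\qquad R_i^{(t)}=\sum_jS_{ij}^{(t)},\qquad v_i^{(t)}=z_i^{(t)}/\bar z_i^{(t)}.$$
The mean of $R_i^{(t)}$ is $1$ minus the missing diagonal term. So (A.6) applies with $\mu=1$ and $h=1/(\beta^2d\kappa_t)\le1$. Since $\mathbb E(R_i^{(t)})^2\le2$, it gives, together with Cauchy–Schwarz,
$$\mathbb P(|R_i^{(t)}-1|>\epsilon)\le2q^{2\kappa_t},\qquad \mathbb E\big[R_i^{(t)}1\{R_i^{(t)}>2\}\big]\le2q^{\kappa_t}. \tag{A.8}$$

The exceptional nodes at round $t$, and their effect on node $i$, are
$$\mathcal E_t=\{j:v_j^{(t)}\notin[e^{-4t\epsilon},e^{4t\epsilon}]\},\qquad X_i^{(t)}=\sum_{j\in\mathcal E_t}S_{ij}^{(t)}(1+v_j^{(t)}).$$
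An exceptional node may have a huge weight or a huge degree. The next lemma uses the fact that, after normalization, it still sends out only one unit of mass.

**Lemma 6.** *Let $f_t=n^{-1}\mathbb E|\mathcal E_t|$ and $G_t=n^{-1}\mathbb E\sum_{i\notin\mathcal E_{t-1}}X_i^{(t)}$. Then $f_t,G_t\le Cq$ for $1\le t\le T$, where $C$ depends only on $\epsilon$, $\beta$ and $T$.*

*Proof.* Suppose $|R_i^{(t)}-1|\le\epsilon$ and $X_i^{(t)}\le\epsilon$. Then $i$ is not isolated, and
$$\frac1{v_i^{(t+1)}}=\sum_jS_{ij}^{(t)}v_j^{(t)}\in\big[e^{-4t\epsilon}(1-2\epsilon),\,e^{4t\epsilon}(1+2\epsilon)\big].$$
As $\epsilon\le1/4$, it follows that $i\notin\mathcal E_{t+1}$. Since $\mathcal E_0$ is empty, (A.8) and Markov's inequality give
$$f_0=0,\qquad f_1\le2q^{2\kappa_0},\qquad f_{t+1}\le2q^2+f_{t-1}+G_t/\epsilon\quad(t\ge1). \tag{A.9}$$

By the definition of the algorithm, $z_j^{(t)}\sum_iA_{ij}z_i^{(t-1)}\le1$ for every $j$. Also, $\bar z_i^{(t-1)}\le e\,z_i^{(t-1)}$ for $i\notin\mathcal E_{t-1}$ and $t\le T$. The second bound in (A.4) now yields
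$$\begin{aligned}
\sum_{i\notin\mathcal E_{t-1}}X_i^{(t)}
&\le\frac{\kappa_{t-1}}{\beta^2}\sum_{j\in\mathcal E_t}(\bar z_j^{(t)}+z_j^{(t)})\sum_{i\notin\mathcal E_{t-1}}A_{ij}\bar z_i^{(t-1)}\\
&\le\frac{\kappa_{t-1}}{\beta^2}\sum_{j\in\mathcal E_t}(R_j^{(t-1)}+e).
\end{aligned}$$
Split according to whether $R_j^{(t-1)}>2$ and use (A.8). This gives
$$G_t\le\kappa_{t-1}\beta^{-2}(5f_t+2q^{\kappa_{t-1}}).$$
Since $q\le1/e$ and $\kappa_0\ge1$, we have $\kappa_0q^{\kappa_0}\le q$. Hence $G_1\le12q/\beta^2$. For $t\ge2$, we have $G_t\le\beta^{-2}(5f_t+2q)$. Induction with (A.9) completes the proof. ∎

It remains to examine the vote. Let $c(i)=a$ and $Q_{ak}=B_{ak}y_k^{(T)}/(By^{(T)})_a$. By Lemma 5 and the definition of $\gamma$,
$$Q_{ak}\le e^{-\gamma/2}Q_{aa}\quad(k\ne a),\qquad\text{and hence } Q_{aa}\ge1/K. \tag{A.10}$$
Put
$$N_{ik}=\frac1\delta\sum_{j\in L,\ c(j)=k}S_{ij}^{(T)},\qquad X_i'=\frac1\delta\sum_{j\in L\cap\mathcal E_T}S_{ij}^{(T)}(1+v_j^{(T)}).$$
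If $X_i'\le\epsilon$ and $|N_{ik}-Q_{ak}|\le\epsilon$ for all $k$, then
$$e^{-4T\epsilon}(Q_{ak}-2\epsilon)\le\delta^{-1}\bar z_i^{(T+1)}F_{ik}\le e^{4T\epsilon}(Q_{ak}+2\epsilon).$$
In that case (A.7) and (A.10) imply $\hat c(i)=a$.

By (A.6) with $h=1/(\beta^2\delta d)$, each condition on $N_{ik}$ fails with probability at most $2q^2$. Since $L$ is independent of $A$, we have $\mathbb E[X_i'\mid A]=X_i^{(T)}$. Markov's inequality and Lemma 6 give
$$\mathbb E\,err\le2Kq^2+f_{T-1}+G_T/\epsilon\le Cq.\qquad∎$$

### A.3 Proof of Theorem 3

Let $\omega=\max_k(Bx)_k$, and take $\theta_i=\vartheta_{c(i)}$ with
$$\vartheta_k=\omega/(Bx)_k=\omega x_k/\pi_k\in[1,1/\beta].$$
Write $p_{ab}$ for the edge probability between classes $a$ and $b$. Then
$$n\pi_bp_{ab}=\omega^2d\,Q_{ab},\qquad\text{where now}\quad Q_{ab}=B_{ab}x_b/(Bx)_a.$$
Consider a Galton–Watson tree with $\mathrm{Poisson}(\omega^2d)$ offspring. Give the root class $1$, and give each child of a class-$a$ node an independent class with law $Q_{a\cdot}$. The offspring law is the same for all classes.

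**Lemma 7.** *Given $c(i)=1$, the ball of radius $r$ around $i$, with its classes, is within total variation distance $o(1)$ of the first $r$ generations of this tree.*

*Proof.* Put $\Delta=2d/\beta^2\ge2$, so that $p_{ab}\le\Delta/n$. Choose integers $m$ with $\Delta^r=o(m)$ and $m\Delta=o(\sqrt n)$. Condition on the classes, and let $n_b$ be their sizes. Explore the ball breadth first, stopping if more than $m$ nodes are found.

When a class-$a$ node is processed, its numbers of undiscovered neighbors in the different classes are independent $\mathrm{Bin}(n_b-m_b,p_{ab})$ variables, with $0\le m_b\le m$. In the tree they are independent $\mathrm{Poisson}(n\pi_bp_{ab})$ variables. For each $b$, the two laws differ in total variation by at most
$$\Delta^2/n+(|n_b-n\pi_b|+m)\Delta/n.$$
Since $\mathbb E|n_b-n\pi_b|=O(\sqrt n)$, the sum over $K$ classes and at most $m$ steps has expectation $o(1)$.

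The first $r$ generations of the tree contain more than $m$ nodes with probability at most $2\Delta^r/m=o(1)$. An additional edge among at most $m$ discovered nodes occurs with probability at most $m^2\Delta/n=o(1)$. ∎

It therefore suffices to work on the tree. Condition on its shape and on the set of revealed nodes. The classes $c$ still form a Markov chain on the tree with kernel $Q$. We compare $c$ with a labeling in which class $1$ is interchangeable with the largest classes.

Let $x'_1=x_K$ and $x'_b=x_b$ for $b\ne1$, and put
$$Q'_{ab}=\frac{B_{ab}x'_b}{(Bx')_a},\qquad \mu'_b=\frac{x'_b}{\sum_kx'_k}.$$
Define $c'$ on the non-root nodes as follows. The children of the root receive independent classes with law $\mu'$, and later generations follow $Q'$. The law of $c'$ is invariant under permutations of class $1$ and the $J$ largest classes. Class $1$ is not among the latter, since $x_1\le\beta x_K$.

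**Lemma 8.** *The two labelings can be coupled so that $c'(j)\in\{c(j),1\}$ at every non-root node $j$.*

*Proof.* Suppose two laws satisfy $\nu'_b\le\nu_b$ for all $b\ne1$. Draw $b$ from $\nu$, and if $b\ne1$, replace it by $1$ with probability $1-\nu'_b/\nu_b$. The result has law $\nu'$.

We apply this generation by generation. It suffices to check, for all $a$ and all $b\ne1$, that
$$\mu'_b\le Q_{1b},\qquad Q'_{1b}\le Q'_{ab}\le Q_{ab}.$$
The hypothesis $x_1\le\beta x_K$ gives
$$(Bx)_1=x_1+\beta\sum_{k\ne1}x_k\le\beta\sum_kx'_k,$$
which is the first inequality. The second holds because $B_{1b}=\beta\le B_{ab}$ and $(Bx')_1$ is a largest entry of $Bx'$. The third holds because $Bx'\ge Bx$ entrywise. ∎

Let $\phi_k(\cdot)$ be the probability that the rule predicts $k$ at the root. Monotonicity and Lemma 8 give $\mathbb E\phi_1(c)\le\mathbb E\phi_1(c')$. By neutrality, $\mathbb E\phi_k(c')$ takes the same value for class $1$ and for the $J$ largest classes. These $J+1$ values sum to at most $1$. With Lemma 7, this proves the theorem. ∎

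### A.4 Proof of Corollary 4

If $\gamma>0$, Theorem 2 applies. If $\gamma\le0$, Theorem 3 applies to every bounded radius and gives $\mathbb E\,err\ge\pi_1/2-o(1)$. This proves the first assertion.

Put $u=x_1/x_K\le1$ and $\Sigma=\sum_kx_k/x_K\le K-1+u$. By (3.1),
$$s=u\,\frac{\beta\Sigma+(1-\beta)u}{\beta\Sigma+1-\beta}\le u\,\frac{\beta(K-1)+u}{\beta(K-2)+1+\beta u}=:\varphi(u).$$
The inequality holds because the first fraction is nondecreasing in $\Sigma$. It is an equality for $\pi\propto(s,1,\dots,1)$.

Both factors of $\varphi$ increase strictly in $u$, and $\varphi(\beta)=s_K(\beta)$. So $s>s_K(\beta)$ forces $u>\beta$. If $s\le s_K(\beta)$, the vector $\pi\propto(s,1,\dots,1)$ has $u\le\beta$ and $J=K-1$. ∎

## Appendix B. Extension to known class sizes

Suppose $\pi$ is known, and modify AP to maximize $F_{ik}/x_k$. This rule is local and monotone, but it is not neutral when $s<1$. It satisfies Theorem 2 for every $\pi$, with $\gamma$ replaced by $\log(1/\beta)$.

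Indeed, with this replacement Lemma 5 gives $\operatorname{dist}(y^{(T)},x)\le\frac12\log(1/\beta)$. In place of (A.10) we obtain
$$\frac{Q_{ak}}{x_k}\le\sqrt\beta\,\frac{Q_{aa}}{x_a}\quad(k\ne a),\qquad Q_{aa}\ge\frac{\sqrt\beta\,x_a}{\sum_kx_k}.$$
The gap between the rescaled scores is thus bounded below in terms of $\pi$ and $\beta$. The rest of Appendix A.2 applies with a sufficiently small $\epsilon$.
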